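# Knowing What to Overlook: The Complexity of Iterative Learning from Positive Data over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative learner reads a positive presentation of a concept and computes each hypothesis from its previous hypothesis and the current example. An example that causes no mind change leaves no trace. Lange and Zeugmann gave a sufficient condition for such learning. They asked for conditions that are also necessary, and for efficient learners. We study both questions for concept classes $\mathcal C$ over finite domains, where every class is learnable and the issue is the cost.

First, one parameter of $\mathcal C$ determines the optimal number of mind changes up to an additive constant and a factor $O(\log|\mathcal C|)$. If a probabilistic iterative learner succeeds with $R$ mind changes, then a deterministic one succeeds with $O((R+1)\log|\mathcal C|)$, by keeping just the examples that surprise a small committee of concepts. The logarithmic factor is necessary.

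Second, consider classes with polynomial-length examples, polynomial-length concept names, and a polynomial-time membership test. We prove that polynomially many mind changes, whenever achievable at all, are achievable with polynomial update time **if and only if $\mathrm P=\mathrm{PSPACE}$**. A single class witnesses the hardness for every hypothesis space, although a feed-back learner identifies it in polynomial time with two mind changes. Unless $\mathrm{NP}=\mathrm{PSPACE}$, this class has no deterministic polynomial-time bounded example memory learner with polynomial total memory, however many mind changes are allowed.

Third, for data arriving in polynomially many batches, a variant of our parameter characterizes learnability with polynomial memory, for deterministic and probabilistic learners alike.

*Key words:* algorithmic learning theory, incremental learning, mind changes, derandomization, interactive proofs

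## 1. INTRODUCTION

A learner that cannot return to its data must judge each example on arrival. This is difficult because the importance of an example may depend on data that come much later. The present paper asks how many examples such a learner has to act on, and how hard it is to recognize them.

We work in Gold's [11] model of learning from *positive presentations*, i.e., infinite sequences that list exactly the elements of the target concept. An *iterative* learner (Wiehagen [23]) sees only its last hypothesis and the next example. Lange and Zeugmann [16] compared it with learners that may store some examples (*bounded example memory*) or ask whether an element has already occurred (*feed-back*). They described incremental learning as the art of "knowing what to overlook."

They also proved that recursive finite thickness suffices for iterative learning. This covers the usual Boolean concept classes, but the resulting learner may be very costly. Their paper closes by proposing to improve the efficiency of such learners, and to find conditions that are necessary as well as sufficient.

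Later work refined the hierarchies (cf. Case *et al.* [6]). Efficiency has mostly been studied class by class. Lange and Wiehagen [15] gave a polynomial-time iterative learner for pattern languages, while Stephan *et al.* [21] proved hardness results for consistent pattern learners. Flammarion *et al.* [9] showed that identifying finite automata of bounded size takes exponential memory. Kleinberg *et al.* [14] exhibited three languages that cannot be learned iteratively if the learner's only state is the index of its guess. As in [16], we therefore allow a concept to have many descriptions.

Our cost measure is the number of mind changes. For an iterative learner, this is the number of examples after the first that it does not overlook. The same measure has been studied for streaming algorithms by Jayaram *et al.* [13]. For a class over a finite domain we define the *camouflage number* (cf. Definition 4). It measures how well a presentation can make every example look unsurprising on arrival while leaving the target in doubt. It yields a lower bound for all probabilistic iterative learners (cf. Theorem 2). Deterministic *committee learners* meet this bound up to a logarithmic factor (cf. Theorem 6 and Corollary 7). Thus, one design is nearly optimal for every class over a finite domain.

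Our main result concerns the cost of computing such a learner. For polynomially represented classes, every class learnable with polynomially many mind changes is also efficiently learnable if and only if $\mathrm P=\mathrm{PSPACE}$ (cf. Theorem 11). The hardness requires no consistency condition, no restriction on the hypothesis space, and no cryptographic assumption. For comparison, Hellerstein *et al.* [12] showed that, for honest representation classes, learning with polynomially many membership and equivalence queries can be carried out in polynomial time with a $\Sigma_4^p$ oracle. There, $\mathrm P=\mathrm{NP}$ already suffices.

The concepts of our hard class are built from transcripts of an interactive proof. The example that must not be overlooked is the challenge at which a false claim turns into a true one.

Finally, camouflages of bounded depth govern the *memory* needed when the data come in batches (cf. Theorem 12). This is a positive-data counterpart of the continual learning setting of Chen *et al.* [8].

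Several ingredients have known sources. Filtering examples by a committee, with progress measured by information gain, goes back to query by committee [10, 18]. There the target is drawn from a given prior, whereas we construct the priors by a fixed-point argument and obtain worst-case bounds. The hardness proof uses the arithmetization of Shamir [19] and Shen [20], the view of "bad challenges" familiar from work on the Fiat–Shamir transform [5], and an argument of Cai and Hemachandra [4]. The batch theorem uses a sampling idea close to that of Moran and Yehudayoff [17], and an information argument in the style of Bar-Yossef *et al.* [2].

Section 2 contains the definitions. Subsections 3.1 and 3.2 prove the lower and upper bounds on mind changes. Subsection 3.3 deals with running time, and Subsection 3.4 with memory. Section 4 lists open problems.

## 2. FORMALIZING THE COST OF INCREMENTAL LEARNING

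Throughout, $\mathcal X$ is a finite ***learning domain***, and $\mathcal C$ is a class of at least two non-empty subsets of $\mathcal X$, called ***concepts***. A ***text*** for $c$ is an infinite sequence $t=x_0,x_1,\dots$ with range $c$. Hypotheses are strings. A ***hypothesis space*** assigns a subset of $\mathcal X$ to each hypothesis, and may be chosen freely. We abbreviate inductive inference machine by IIM. Computational resources are unrestricted unless stated otherwise.

DEFINITION 1 (Wiehagen [23]). *An **iterative IIM** $M$ is a total mapping that produces, on a sequence $t=x_0,x_1,\dots$, the hypotheses $M_0(t)=M(x_0)$ and $M_{j+1}(t)=M(M_j(t),x_{j+1})$. The element $x_{j+1}$ causes a **mind change** iff the strings $M_j(t)$ and $M_{j+1}(t)$ differ.*

*$M$ **succeeds with bound $R$** on a text for $c$ iff it makes at most $R$ mind changes and its last hypothesis describes $c$. By $\operatorname{mc}(\mathcal C)$ we denote the least $R$ such that some iterative IIM succeeds with bound $R$ on all texts for all $c\in\mathcal C$.*

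Recording every new element shows that $\operatorname{mc}(\mathcal C)<|\mathcal X|$.

DEFINITION 2. *A **probabilistic** iterative IIM may also read a random seed, drawn once, and fresh coins, drawn independently from one fixed distribution in each stage. By $\operatorname{pmc}(\mathcal C)$ we denote the least $R$ such that some probabilistic iterative IIM succeeds with bound $R$, with probability at least $2/3$, on each text for each $c\in\mathcal C$.*

We also use the two extensions studied in [16]. A ***bounded example memory IIM*** passes on a bounded set of examples along with its hypothesis. This set is chosen from the previous set and the current example, and only the hypotheses must converge. A ***feed-back IIM*** may ask in each stage whether one element of its choice has occurred earlier.

DEFINITION 3. *Let $m\ge1$ be an integer, and let $q=\lceil 12m\ln(2|\mathcal X|)\rceil$. A **committee** of order $m$ is a tuple $K\in\mathcal C^q$. We set*
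$$B(K)=\{x\in\mathcal X\mid x\text{ is missing from at most }q/(2m)\text{ members of }K\}.$$
*A **committee learner** of order $m$ is an iterative IIM whose hypothesis is a list $\sigma$ of examples, initially $x_0$. A fixed rule assigns a committee $K(\sigma)$ of order $m$ to each list. The learner overlooks $x$ if $x\in B(K(\sigma))$, and otherwise appends $x$ to $\sigma$.*

Next, we define the obstruction to learning. For a probability distribution $\mu$ on $\mathcal C$, let
$$\mu^-(x)=\mu(\{c\mid x\notin c\}),\qquad W_m(\mu)=\{x\in\mathcal X\mid \mu^-(x)\le 1/m\}.$$
Thus, $W_m(\mu)$ consists of the examples that hardly surprise an observer who believes $\mu$.

DEFINITION 4. *Consider a finite rooted tree with positive transition probabilities from each inner node to its children. Let each node $v$ carry a distribution $\mu_v$ on $\mathcal C$. The tree is an **$m$-camouflage** iff*

(1) *at each inner node, $\mu_v$ is the average of the children's distributions under the transition probabilities,*

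(2) *for each leaf $w$, every concept in the support of $\mu_w$ is contained in the union of the sets $W_m(\mu_v)$ over the nodes $v$ on the path from the root to $w$, inclusive,*

(3) *for the leaf $w$ reached by a random path, the expectation of $\max_c\mu_w(c)$ is at most $7/12$.*

*The **camouflage number** $\operatorname{cam}(\mathcal C)$ is the largest integer $m$ for which an $m$-camouflage exists. Admitting only trees of depth at most $k$ defines $\operatorname{cam}_k(\mathcal C)$.*

The ***experiment*** of a camouflage follows a random path to a leaf $w$ and draws a target $c$ from $\mu_w$. By (1), given that the path passes through $v$, the target has distribution $\mu_v$. By (3), an observer who knows only the path guesses the target with probability at most $7/12$.

A single node carrying the uniform distribution on two concepts is a $2$-camouflage. Theorem 2 will show that $\operatorname{cam}(\mathcal C)$ is finite.

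DEFINITION 5. *A **polynomial family** is a sequence $(\mathcal C_n)_{n\ge1}$ of classes for which there is a polynomial $a$ with the following properties. The domain of $\mathcal C_n$ consists of the binary strings of length at most $a(n)$, and each concept has a name of length at most $a(n)$. Given $1^n$, names can be recognized, and membership in a named concept can be decided, in polynomial time.*

*The family is **feasible** iff $\operatorname{mc}(\mathcal C_n)$ is polynomially bounded in $n$.*

*An IIM for the family is **efficient** iff it is a single algorithm that, given $1^n$, learns $\mathcal C_n$ with hypothesis length, time per stage, and number of mind changes polynomial in $n$. Each hypothesis must begin with a name of the concept it describes. An efficient probabilistic IIM has a seed of polynomial length and succeeds in the sense of Definition 2.*

Our hardness results do not use the requirement about names. If the examples are tagged with $n$, the union of a polynomial family is an indexable class (cf. Angluin [1]) of recursive finite thickness. It is therefore covered by Theorem 12 of [16].

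## 3. RESULTS

### 3.1. *On the Limitations of Iterative Learning*

Deleting overlooked elements does not affect an iterative IIM. We need this standard observation (cf., e.g., [7, 16]) in the following form.

LEMMA 1. *Let $t'$ be an infinite subsequence of $t$ that retains the first element. Run a probabilistic iterative IIM on both sequences, with the same seed and with the same coins at corresponding positions. Suppose that no deleted element causes one of the first $R+1$ mind changes on $t$. If either run makes at most $R$ mind changes, then both do, and their last hypotheses coincide.*

*Proof.* By induction on the position, the runs hold the same hypothesis up to and including the $(R+1)$st mind change on $t$. If that mind change exists, both runs exceed the bound. Otherwise they agree forever. ∎

THEOREM 2. *If $\mathcal C$ has an $m$-camouflage, then $m\le12(\operatorname{pmc}(\mathcal C)+2)$.*

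*Proof.* Let $M$ witness $R=\operatorname{pmc}(\mathcal C)$. Perform the experiment, obtaining a path $v_0,\dots,v_e$ and a target $c$.

Let $t$ list the blocks $W_m(\mu_{v_0}),\dots,W_m(\mu_{v_e})$ one after another, each in a fixed order, and then repeat its first element $x_0$ forever. Some block is non-empty by Condition (2). If $x_0\in c$, delete from $t$ all elements outside $c$. By Condition (2), the result $t'$ is a text for $c$. If $x_0\notin c$, let $t'$ be a fixed text for $c$.

Run $M$ on $t$ and $t'$ with randomness independent of the experiment. If $x_0\in c$, couple the runs as in Lemma 1. The run on $t'$ succeeds with probability at least $2/3$.

Set $y_0=x_0$. For $1\le i\le R+1$, let $y_i$ be the element causing the $i$th mind change on $t$, if there is one. Fix $i$, a node $v$, and $x\in W_m(\mu_v)$. Consider the event that the path passes through $v$ and that $y_i$ is the occurrence of $x$ in the block of $v$. This event depends only on the path up to $v$ and on the randomness of $M$. Conditioned on it, $c$ has distribution $\mu_v$, so $x\notin c$ has probability at most $1/m$.

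Any $y_i$ occurring after the last block equals $y_0$. Hence, with probability at least $1-(R+2)/m$, all existing $y_i$ belong to $c$.

In that case, by Lemma 1, success on $t'$ implies that the run on $t$ converges to a description of $c$. But given the leaf, the run on $t$ is independent of $c$. Condition (3) now gives
$$\frac23\le\frac7{12}+\frac{R+2}{m},$$
and the theorem follows. ∎

Even a single node can give a strong bound.

COROLLARY 3. *Let $\mathcal C$ be a class over $\{0,1\}^n$ containing all non-empty disjunctions of literals. Then $\operatorname{pmc}(\mathcal C)\ge 2^n/12-2$.*

*Proof.* The class contains the complement of each point. The uniform distribution on these complements is a one-node $2^n$-camouflage. ∎

In particular, $k$-DNF and $k$-decision lists need exponentially many mind changes from positive data. For fixed $k$, Valiant's [22] elimination algorithm learns $k$-CNF with $O(n^k)$. Recursive finite thickness does not distinguish these cases.

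### 3.2. *On the Strength of Committee Learners*

We now show that camouflage is the only obstruction. Fix $m$. A committee $K$ of order $m$ is ***accurate*** for a distribution $\mu$ iff, for all $x\in\mathcal X$,
$$x\in B(K)\ \Rightarrow\ \mu^-(x)<\frac1m,\qquad x\notin B(K)\ \Rightarrow\ \mu^-(x)>\frac1{4m}.$$
For fixed $K$, this is an open condition on $\mu$.

LEMMA 4. *Every distribution $\mu$ on $\mathcal C$ has an accurate committee.*

*Proof.* Draw the $q$ members independently from $\mu$, and apply the Chernoff bounds. If $\mu^-(x)\le1/(4m)$, then $x\notin B(K)$ has probability at most $e^{-q/(12m)}$. If $\mu^-(x)\ge1/m$, then $x\in B(K)$ has probability at most $e^{-q/(8m)}$. Each bound is at most $1/(2|\mathcal X|)$, so some committee is accurate. ∎

There is a circularity to resolve. The committee should reflect the distribution of the target, but an adversary may choose the target in response to the committee. We use the following standard form of Brouwer's theorem (cf. Browder [3]).

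LEMMA 5. *Let $P$ be a non-empty compact convex subset of a Euclidean space. Let $U_1,\dots,U_s$ be relatively open sets covering $P$, and let $p_1,\dots,p_s\in P$. Then some $p\in P$ is a convex combination of those $p_i$ for which $p\in U_i$.*

*Proof.* Take a continuous partition of unity $(\rho_i)$ with $\rho_i$ vanishing outside $U_i$. The continuous map $p\mapsto\sum_i\rho_i(p)p_i$ has a fixed point. ∎

THEOREM 6. *If $m>\operatorname{cam}(\mathcal C)$, then some committee learner of order $m$ learns $\mathcal C$ with fewer than $24m\ln|\mathcal C|$ mind changes.*

*Proof.* Let $L=\lceil24m\ln|\mathcal C|\rceil$. We define a finite game $G(\mathcal C,m)$ between Learner and Adversary. Adversary first plays an element $x_0$ of some concept.

**Round $j$, $1\le j\le L$.** Learner plays a committee $K_j$. Adversary wins at once if two different concepts $c$ satisfy
$$\{x_0,\dots,x_{j-1}\}\ \subseteq\ c\ \subseteq\ \{x_0,\dots,x_{j-1}\}\cup B(K_1)\cup\dots\cup B(K_j).\tag{$*$}$$
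Otherwise, Adversary must play some $x_j\notin B(K_j)$ such that a concept contains $x_0,\dots,x_j$. If there is no such element, Learner wins. If Adversary plays $x_L$, Adversary wins.

One of the players has a winning strategy. Hence the following two claims prove the theorem.

*Claim 1. A winning strategy for Learner yields the desired IIM.*

Assign to the list $x_0,\dots,x_{j-1}$ the committee $K_j$ prescribed by the strategy. Let the list describe the concept satisfying $(*)$, if there is one, and an arbitrary concept otherwise.

On a text for $c$, every appended example is a legal move of Adversary. So at most $L-1$ examples are appended. Each element of $c$ is either kept or overlooked by one of the committees used. Thus $c$ satisfies $(*)$ for the final list. Since the strategy is winning, no other concept does.

*Claim 2. A winning strategy for Adversary yields an $m$-camouflage.*

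Fix such a strategy. The inner nodes of our tree are the positions, consistent with it, at which Learner is to move. A node $v$ has a child $v_K$ for each committee $K$, reached after $K$ and Adversary's reply, if any.

There are two kinds of leaves. At an *ambiguous* leaf, two concepts satisfy $(*)$, and we take the uniform distribution on them. At a *long* leaf, $x_L$ has been played, and we take the point mass on a concept containing $x_0,\dots,x_L$.

We proceed towards the root. Suppose that all $\mu_{v_K}$ are defined. Apply Lemma 5 to the simplex of distributions on $\mathcal C$, with $p_K=\mu_{v_K}$ and
$$U_K=\{\mu\mid K\text{ is accurate for }\mu\}.$$
These sets cover the simplex by Lemma 4. We obtain a convex combination $\mu_v=\sum_K\rho_K\,\mu_{v_K}$ in which $K$ is accurate for $\mu_v$ whenever $\rho_K>0$. Use the $\rho_K$ as transition probabilities, and remove the children with $\rho_K=0$. This ensures Condition (1). By induction, every concept in the support of $\mu_v$ contains all elements played on the way to $v$.

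Next, we verify Condition (2). At a long leaf $w$, the only concept in the support is contained in $W_m(\mu_w)$. At an ambiguous leaf $w$, the played elements belong to $W_m(\mu_w)$. By accuracy, each $B(K_i)$ is contained in $W_m(\mu_v)$ for the node $v$ at which $K_i$ was played. So Condition (2) follows from $(*)$.

It remains to show that long leaves are unlikely. Let $H$ denote entropy and $D$ relative entropy, with natural logarithms. At each inner node,
$$H(\mu_v)-\sum_K\rho_KH(\mu_{v_K})=\sum_K\rho_K\,D(\mu_{v_K}\,\|\,\mu_v).$$
Suppose Adversary answers $K$ with $x$. Then $\mu_{v_K}$ is supported on the concepts containing $x$. Since $x\notin B(K)$, these concepts have $\mu_v$-measure less than $1-1/(4m)$. Therefore,
$$D(\mu_{v_K}\,\|\,\mu_v)\ge-\ln\Bigl(1-\frac1{4m}\Bigr)\ge\frac1{4m}.$$
All other relative entropies are non-negative. Summing along a random path, we find that the expected number of answers $x_1,x_2,\dots$ is at most $4m\ln|\mathcal C|$.

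Hence a long leaf is reached with probability at most $4m\ln|\mathcal C|/L\le1/6$. The expectation in Condition (3) is thus at most $\frac56\cdot\frac12+\frac16=\frac7{12}$. ∎

Theorems 2 and 6 together give the announced characterization.

COROLLARY 7. *For every class $\mathcal C$ over a finite domain,*
$$\frac{\operatorname{cam}(\mathcal C)}{12}-2\ \le\ \operatorname{pmc}(\mathcal C)\ \le\ \operatorname{mc}(\mathcal C)\ \le\ 24(\operatorname{cam}(\mathcal C)+1)\ln|\mathcal C|.$$
*In particular, a committee learner learns $\mathcal C$ with at most $600(\operatorname{pmc}(\mathcal C)+1)\ln|\mathcal C|$ mind changes. A polynomial family is feasible iff its camouflage numbers are polynomially bounded.*

So neither coins nor elaborate hypothesis spaces can save more than a logarithmic factor over a plain list of selected examples. Coins can save that much.

THEOREM 8. *For every $k\ge2$ there is a class with $|\mathcal C|<2^{k+1}$, $\operatorname{pmc}(\mathcal C)\le3$, and $\operatorname{mc}(\mathcal C)\ge k-1$.*

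*Proof.* Let $Y=\mathrm{GF}(2)^k\setminus\{0\}$. For each $a\in Y$, take a new element $a^{\#}$, called a tag, and the two concepts
$$c_a^1=Y\cup\{a^{\#}\},\qquad c_a^0=\{y\in Y\mid a\cdot y=0\}\cup\{a^{\#}\}.$$
The probabilistic IIM takes two independent uniform vectors of $\mathrm{GF}(2)^k$ as its seed. It records the tag and these two vectors when they first appear. Knowing $a^{\#}$, it guesses $c_a^1$ iff some recorded $y$ has $a\cdot y=1$, and $c_a^0$ otherwise. It succeeds with bound $3$, with probability at least $3/4$.

Now suppose that a deterministic IIM succeeds with bound $k-2$. Feed it a list of $Y$. The first element and those causing mind changes are at most $k-1$ vectors, so some $a\in Y$ is orthogonal to all of them. Continue with $a^{\#}$ forever. This gives a text for $c_a^1$, whose restriction to $c_a^0$ is a text for $c_a^0$. By Lemma 1, both lead to the same last hypothesis, a contradiction. ∎

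### 3.3. *On the Complexity of Knowing What to Overlook*

For a feasible family, the game $G(\mathcal C_n,m)$ can be taken to have polynomial length. We show that solving games of this length cannot be avoided.

We use the fields $F_b=\mathrm{GF}(2^b)$ with $b$ of the form $2\cdot3^i$. They are given by the irreducible polynomials $Z^b+Z^{b/2}+1$. By $a[i\leftarrow\rho]$ we denote the vector $a$ with its $i$th coordinate replaced by $\rho$.

PROPOSITION 1 (Shamir [19], Shen [20]). *With each closed quantified Boolean formula $\Phi$ one can associate multivariate integer polynomials $p_0,\dots,p_g$, of degree at most $d$ in each variable, with the following properties.*

(1) *$g$, $d$, and the number of variables are polynomially bounded in $|\Phi|$.*

(2) *$p_0$ is the constant $1$ if $\Phi$ is true, and the constant $0$ otherwise.*

(3) *For $1\le j\le g$ there is an index $i_j$ such that, with $\alpha=p_j(a[i_j\leftarrow0])$ and $\beta=p_j(a[i_j\leftarrow1])$, the value $p_{j-1}(a)$ is given by one of the rules*
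$$\alpha\beta,\qquad \alpha+\beta-\alpha\beta,\qquad (1-a_{i_j})\alpha+a_{i_j}\beta .$$

(4) *The parameters, the indices, and the rule for each $j$ are computable from $\Phi$ in polynomial time, as is an arithmetic formula for $p_g$.*

We read these polynomials over $F_b$. Then $p_g$ can be evaluated in time polynomial in $|\Phi|$ and $b$, and every $p_j$ in polynomial space.

Set $h_{j,a}(Z)=p_j(a[i_j\leftarrow Z])$. Call a univariate polynomial $h$ of degree at most $d$ ***admissible*** for the assertion "$p_{j-1}(a)=w$" iff the $j$th rule, applied to $\alpha=h(0)$ and $\beta=h(1)$, gives $w$. Thus $h_{j,a}$ is admissible iff the assertion is true.

A learner will not tell us the value of a hard function. It will only narrow down the candidates. The next lemma, which adapts an argument of Cai and Hemachandra [4], shows that this suffices.

An algorithm ***lists*** a function $f$ iff, on input $z$, it outputs a list containing $f(z)$. A probabilistic algorithm must do so with probability at least $2/3$. A nondeterministic algorithm must output a list on some path, and every list it outputs must contain $f(z)$.

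LEMMA 9. *There are a polynomial $\ell$ and a polynomial-space computable function $f$, with $f(z)\in\{0,1\}^{\ell(|z|)}$, having the following property. If $f$ can be listed in deterministic, probabilistic, or nondeterministic polynomial time, then $\mathrm{PSPACE}$ equals $\mathrm P$, $\mathrm{BPP}$, or $\mathrm{NP}$, respectively.*

*Proof.* If $z$ encodes a tuple $(\Phi,1^b,j,a)$ with $2^b>d$, let $f(z)$ be the coefficient vector of $h_{j,a}$ over $F_b$, padded with zeros. On other inputs, let $f(z)$ consist of zeros. Interpolation computes $f$ in polynomial space.

Suppose $f$ can be listed. To decide $\Phi$, take the least permitted $b\ge|\Phi|$. All lists needed have at most $\lambda$ entries, where $\lambda$ is polynomial in $|\Phi|$. For all sufficiently long $\Phi$, we have $2^b>d\lambda^2$.

We compute $p_{j-1}(a)$ as follows. Obtain a list of distinct polynomials of degree at most $d$ that contains $h_{j,a}$. Any two of them agree in at most $d$ points. Hence, among any $d\lambda^2+1$ field elements, we find some $\rho$ at which all listed polynomials take different values. Recursively compute
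$$p_j(a[i_j\leftarrow\rho])=h_{j,a}(\rho).$$
This value identifies $h_{j,a}$ in the list, and the $j$th rule gives $p_{j-1}(a)$.

There is one recursive call per level, and $p_g$ is evaluated directly. Thus $p_0$ is computed in polynomial time. In the probabilistic case, use the union of $|\Phi|$ independent lists at each level, so that the error probability is at most $g3^{-|\Phi|}$. In the nondeterministic case, some path completes the computation, and every such path obtains the right value. Since truth of quantified Boolean formulas is PSPACE-complete, the lemma follows. ∎

THEOREM 10. *There is a polynomial family $\mathcal C^*$ with the following properties.*

(1) *$\mathcal C^*$ is feasible.*

(2) *An efficient feed-back IIM learns $\mathcal C^*$ with at most two mind changes.*

(3) *If $\mathcal C^*$ has an efficient deterministic iterative IIM, then $\mathrm P=\mathrm{PSPACE}$. If it has an efficient probabilistic one, then $\mathrm{BPP}=\mathrm{PSPACE}$.*

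(4) *If a deterministic bounded example memory IIM learns $\mathcal C^*$ with hypothesis length, number of stored examples, and time per stage polynomial in $n$, then $\mathrm{NP}=\mathrm{PSPACE}$. No bound on mind changes is assumed here.*

*Assertions (3) and (4) hold for every hypothesis space.*

*Proof.* Take $f$ from Lemma 9, and write $\ell=\ell(n)$. For $z\in\{0,1\}^n$ and $u\in\{0,1\}^{\le\ell}$, the statement "$u$ is a prefix of $f(z)$" is decidable in polynomial space. We can therefore compute, in polynomial time, a formula $\Phi_{z,u}$ that is true iff this statement holds. From now on, $g$ and $d$ denote bounds, polynomial in $n$, on the parameters of these formulas. We work over $F_b$ for the least permitted $b\ge n$.

For each $z$ we define a tree whose levels consist alternately of *forks* and *assertions*.

- The root is the fork $z$. It has one child $(z,u)$ for each $u\in\{0,1\}^{\le\ell}$. This child asserts $p_0(0,\dots,0)=1$. It and its descendants refer to the polynomials of $\Phi_{z,u}$.
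- An assertion about the last polynomial is *final* and has no children.
- Any other assertion "$p_{j-1}(a)=w$" has one child fork for each admissible $h$. That fork has one child for each $\rho\in F_b$, asserting $p_j(a[i_j\leftarrow\rho])=h(\rho)$.

A node is encoded by its entire path from the root. Thus different nodes are different strings of polynomial length. Nodes, the parent relation, and the truth of final assertions can all be recognized in polynomial time.

*Observation 1.* The root has exactly $\ell+1$ true children. A fork directly below a false assertion has at most $d$ true children, because its polynomial $h$ differs from $h_{j,a}$.

*Observation 2.* Directly below a true non-final assertion there is an *honest* fork, given by $h=h_{j,a}$. It has at least $2^n$ children, all of them true.

Let $\tau$ be a true final assertion, and let its path be
$$\varphi_0=z,\ y_0,\ \varphi_1,\ y_1,\ \dots,\ \varphi_e,\ y_e=\tau,\qquad e\le g.$$
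The earlier assertions on this path may be false. With a new tag $\tau^{\#}$, define
$$c_\tau^1=\{z,\tau^{\#}\}\cup\{y\mid y\text{ is a child of one of }\varphi_0,\dots,\varphi_e\},\qquad c_\tau^0=c_\tau^1\setminus\{y_0,\dots,y_e\}.$$
Let $\mathcal C_n^*$ consist of all these concepts for $z\in\{0,1\}^n$, with names $(\tau,1)$ and $(\tau,0)$. This is a polynomial family.

*Claim 1. $\operatorname{mc}(\mathcal C_n^*)\le\ell+2+gd$.*

Call an assertion *lucky* if it is true, and either it is a child of the root or the preceding assertion on its path is false. The IIM records the set of tags and lucky assertions it has seen, and overlooks everything else. By Observation 1, a concept contains at most $\ell+1+gd$ lucky assertions.

After recording $\tau^{\#}$, the IIM guesses $c_\tau^1$ if it has recorded one of $y_0,\dots,y_e$, and $c_\tau^0$ otherwise. Since $y_e$ is true, there is a first true $y_i$, and this assertion is lucky. Hence the last guess is correct. This proves Claim 1 and Assertion (1).

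For Assertion (2), the feed-back IIM keeps a dummy hypothesis until it sees $\tau^{\#}$. Then it asks whether $\tau$ has occurred, and guesses $c_\tau^1$ or $c_\tau^0$ accordingly. If $\tau$ first appears later, it changes to $c_\tau^1$.

We turn to Assertion (3). Let $M$ be an efficient, possibly probabilistic, iterative IIM with mind change bound $R=R(n)$. Define the *weight* of a position in a sequence as the probability that its element causes one of the first $R+1$ mind changes. A weight depends only on the sequence up to that position. The weights in any sequence sum to at most $R+1$.

*Claim 2. Let $n$ be sufficiently large. Let $\sigma$ consist of $z$ followed by distinct children of $z$. Then every true assertion in $\sigma$ has weight at least $1/4$.*

Let $y_0$ be a true assertion in $\sigma$. As long as $y_i$ is not final, append to the sequence all children of the honest fork below $y_i$, each once. Among them choose $y_{i+1}$ of least weight. By Observation 2, it is true and has weight at most $(R+1)2^{-n}$. The process ends in a true final assertion $\tau=y_e$.

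Now append a text for $c_\tau^0$. We obtain a text $t$ for $c_\tau^1$ in which each $y_i$ occurs exactly once. Deleting these occurrences gives a text $t'$ for $c_\tau^0$.

Couple the two runs as in Lemma 1. With probability at least $1/3$ both succeed, and then their last hypotheses differ. In that event, some $y_i$ must cause one of the first $R+1$ mind changes on $t$. Consequently,
$$\frac13\le\operatorname{weight}(y_0)+g(R+1)2^{-n},$$
which proves Claim 2.

This gives a procedure for *pruning* a set $U$ of children of $z$. Run $M$ independently $n$ times on $z$ followed by a list of $U$. Retain the elements that cause one of the first $R+1$ mind changes in at least $n/8$ runs. At most $8(R+1)$ elements are retained. By Claim 2 and Hoeffding's inequality, a given true element is discarded with probability at most $e^{-n/32}$. If $M$ is deterministic, it is never discarded.

Let $U_0$ contain only the child of $z$ belonging to the empty string. For $i<\ell$, obtain $U_{i+1}$ by pruning
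$$\{(z,u0),(z,u1)\mid(z,u)\in U_i\}.$$
All these sets have polynomial size. Except with probability $\ell e^{-n/32}$, the true prefix survives every step, so that $(z,f(z))\in U_\ell$. The finitely many small values of $n$ are handled by a table. Thus $f$ is listed in polynomial time, deterministically if $M$ is deterministic. Lemma 9 yields Assertion (3).

Finally, let $M$ be as in Assertion (4). Its *configuration* consists of the hypothesis and the stored examples. On texts for $\mathcal C_n^*$, a configuration can be encoded in exactly $S$ bits, where $S$ is polynomial in $n$. We assume $2^n>S$, and we always feed sets in lexicographical order.

*Claim 3. Suppose that two sets $U',U''$ of children of $z$, fed after $z$, lead to the same configuration. Then every assertion in their symmetric difference is false.*

Suppose that $y_0\in U'\setminus U''$ is true. Let $\sigma^1$ and $\sigma^0$ be $z$ followed by $U'$ and $U''$, respectively.

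As long as $y_i$ is not final, consider the honest fork below it. By Observation 2, the sequence $\sigma^1$ followed by any set of children of this fork begins a text for some concept. There are more than $2^S$ such sets. So two different ones lead from the current common configuration to the same configuration. Choose $y_{i+1}$ in their symmetric difference. Append the set containing it to $\sigma^1$, and the other set to $\sigma^0$.

We reach a true final assertion $\tau$. The sequence $\sigma^1$ contains every $y_i$, the sequence $\sigma^0$ contains none, and both lead to the same configuration. Appending one text for $c_\tau^0$ to both gives texts for $c_\tau^1$ and $c_\tau^0$ on which $M$ eventually behaves identically. This contradiction proves Claim 3.

We can now prune nondeterministically. While $|U|>S$, guess two different subsets of $U$ that lead to the same configuration when fed after $z$. Such subsets exist by counting. Verify the guess by running $M$, and delete their symmetric difference from $U$. By Claim 3, no true element is deleted.

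The prefix search above therefore lists $f$ in nondeterministic polynomial time. Lemma 9 yields Assertion (4). ∎

We are ready for the main result.

THEOREM 11. *The following statements are equivalent.*

(1) *$\mathrm P=\mathrm{PSPACE}$.*

(2) *Every feasible polynomial family has an efficient deterministic iterative IIM.*

(3) *The family $\mathcal C^*$ has an efficient deterministic iterative IIM.*

*Proof.* By Theorem 10, (2) implies (3), and (3) implies (1).

Let $(\mathcal C_n)$ be a polynomial family with $\operatorname{mc}(\mathcal C_n)\le R(n)$, where $R$ is a polynomial with integer coefficients. Set $m=12R(n)+25$. By Theorem 2, $m>\operatorname{cam}(\mathcal C_n)$. By the proof of Theorem 6, Learner wins $G(\mathcal C_n,m)$.

This game has polynomially many rounds. With committees given by the names of their members, all moves have polynomial length. The legality of moves and the winning conditions can be decided in polynomial space by running through all names and examples. A depth-first search of the game tree therefore finds the lexicographically first winning committee in polynomial space. The least name of a concept satisfying $(*)$ can be found in polynomial space as well.

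If $\mathrm P=\mathrm{PSPACE}$, both can be computed in polynomial time, bit by bit. Use the IIM of Theorem 6, Claim 1, writing each hypothesis as the name of the guessed concept followed by the history of the play. This IIM is efficient. ∎

Without any assumption, the same proof gives every feasible family a committee learner that works in polynomial space and makes polynomially many mind changes.

### 3.4. *A Necessary and Sufficient Condition for Learning from Batches*

Mind changes and memory are different resources. A chain of $N$ concepts requires $N-1$ mind changes, although it suffices to remember the least concept containing the data. We now show that camouflages of bounded depth capture memory when the data come in batches.

DEFINITION 6. *A **$k$-batch learner with $S$ bits** receives sets $A_1,\dots,A_k$ whose union is the target. The sets may overlap or be empty. Starting from a fixed state $s_0$, it computes states $s_j=\delta_j(s_{j-1},A_j)\in\{0,1\}^S$, and it must identify the target from $s_k$.*

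*The least possible $S$ is denoted by $\operatorname{mem}_k(\mathcal C)$. Allowing a free random seed, and success probability $2/3$ on each input, defines $\operatorname{pmem}_k(\mathcal C)$.*

THEOREM 12. *Let $k\ge1$, and set $r=\lceil\log_2(16|\mathcal X|)\rceil$ and $k'=(k+1)r$. Then*

(1) $\operatorname{mem}_k(\mathcal C)=O\bigl(k\cdot\operatorname{cam}_k(\mathcal C)\cdot\log|\mathcal X|\cdot\log|\mathcal C|\bigr)$,

(2) $\operatorname{cam}_k(\mathcal C)\le1152\,(k')^2\operatorname{pmem}_{k'}(\mathcal C)$.

*Proof.* For Assertion (1), set $m=\operatorname{cam}_k(\mathcal C)+1$, $\eta=1/(8m)$, and $\theta=\lceil8m\ln(2|\mathcal C|)\rceil$. We use a game of $k$ rounds.

**Round $j$.** Adversary announces a non-empty set $A_j$ such that some concept contains $T_1\cup\dots\cup T_{j-1}\cup A_j$. Learner replies with a set $T_j$ and a committee $K_j$ of order $m$ satisfying
$$T_j\subseteq A_j\subseteq B(K_j),\qquad |T_j|\le\theta.$$
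Adversary wins at once if two different concepts lie between $T_1\cup\dots\cup T_j$ and $B(K_1)\cup\dots\cup B(K_j)$. Learner wins if this happens in no round.

A legal committee always exists, namely $q$ copies of a concept containing $A_j$.

*Claim 1. If Learner has a winning strategy, then Assertion (1) holds.*

The rules refer to earlier rounds only through Learner's replies. So there is a winning strategy that depends only on those replies and the current batch. The batch learner follows it, skips empty batches, and stores its replies. In the end, the target is the only concept between the two unions. The replies occupy $O(k(\theta\log|\mathcal X|+q\log|\mathcal C|))$ bits, as required.

*Claim 2. Adversary has no winning strategy.*

Suppose otherwise, and form the tree of plays consistent with such a strategy, with one edge for each reply. At a leaf, take the uniform distribution on two concepts witnessing the win. We define the remaining distributions from the leaves upwards. We maintain that every concept in the support of $\mu_v$ contains all sets $T_i$ played on the way to $v$.

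Let Adversary announce $A$ at $v$, and fix a committee $K^0$ with $A\subseteq B(K^0)$. Let $P$ be the set of pairs $(\mu,\nu)$ of distributions on $\mathcal C$ and on $A$. Consider a set $T\subseteq A$ with $|T|\le\theta$, a committee $K$, and an element $y\in A$. Let $U_{T,K,y}$ consist of the pairs such that

(a) $K$ is accurate for $\mu$,

(b) every concept $c\supseteq T$ satisfies $\nu(A\setminus c)<\eta$,

(c) $\mu^-(y)>\max_{x\in A}\mu^-(x)-\eta$.

These sets are open, and they cover $P$. Indeed, Lemma 4 provides $K$, and any maximizer serves as $y$. For $T$, take $\theta$ independent samples from $\nu$. A fixed concept with $\nu(A\setminus c)\ge\eta$ contains them all with probability at most $e^{-\eta\theta}\le1/(2|\mathcal C|)$.

Let $w$ be the child of $v$ reached by the reply $(T,K)$ if this reply is legal, and by $(T,K^0)$ otherwise. Let $p_{T,K,y}$ be the pair consisting of $\mu_w$ and the point mass on $y$. Lemma 5 provides a pair $(\mu,\nu)$. Call a triple *active* if it has a positive coefficient in the resulting convex combination.

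Every concept in the support of $\mu$ contains the set $T$ of an active triple. By (b),
$$\sum_{y\in A}\nu(y)\mu^-(y)=\sum_{c\in\mathcal C}\mu(c)\,\nu(A\setminus c)<\eta.$$
Every $y$ in the support of $\nu$ satisfies (c). Hence $\mu^-(x)<2\eta=1/(4m)$ for all $x\in A$. By (a), every active committee satisfies
$$A\subseteq B(K)\subseteq W_m(\mu).$$
In particular, every active reply $(T,K)$ is legal.

Set $\mu_v=\mu$, keep the children of active triples, and use the coefficients, summed over $y$, as transition probabilities. Condition (2) of Definition 4 follows from $B(K)\subseteq W_m(\mu_v)$. The expectation in Condition (3) is $1/2$. We have built an $m$-camouflage of depth at most $k$, contradicting the choice of $m$. This proves Claim 2 and Assertion (1).

For Assertion (2), take an $m$-camouflage of depth at most $k$, where now $m=\operatorname{cam}_k(\mathcal C)$. By giving leaves single children with the same distribution, we may assume that every path has exactly $k+1$ nodes. Let $\kappa=\lceil m/2\rceil$, and consider a probabilistic $k'$-batch learner with $S$ bits.

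Perform the experiment, and present $r$ batches at each node $v$ of the path. A *genuine* batch is the intersection of the target $c$ with $\kappa-1$ fresh independent samples from $\mu_v$. A *dummy* batch is the intersection of $\kappa$ fresh independent samples from $\mu_v$.

An element of $c\cap W_m(\mu_v)$ belongs to a genuine batch at $v$ with probability at least $1-(\kappa-1)/m\ge1/2$. By Condition (2), genuine batches therefore exhaust $c$, except with probability $|\mathcal X|2^{-r}\le1/16$. On genuine batches, the learner thus outputs $c$ with probability at least $\frac{15}{16}\cdot\frac23=\frac58$. Fix a seed for which this bound holds. On dummy batches, the output is independent of $c$ given the leaf, so it equals $c$ with probability at most $7/12$.

Let $E_i$ be the process in which the first $i$ batches are dummy and the others genuine. We compare $E_{i-1}$ with $E_i$. Condition on the node $v$ of the $i$th batch and on the state before that batch. Since all earlier batches are dummy, $c$ has distribution $\mu_v$.

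In $E_{i-1}$, we may generate the target and the $i$th batch together. Draw $c_1,\dots,c_\kappa$ independently from $\mu_v$, present their intersection, and let $c=c_J$ for a uniformly random index $J$. If $s$ is the next state, then independence gives the following bound on mutual information:
$$I(c;s)\le\frac1\kappa\sum_{j=1}^{\kappa}I(c_j;s)\le\frac{H(s)}\kappa\le\frac{S\ln2}{\kappa}.$$
By Pinsker's inequality, the distribution of $(c,s)$ is within total variation distance $\sqrt{S/\kappa}$ of the product of its marginals. That product is the distribution of $(c,s)$ in $E_i$. Given $(v,c,s)$, the two processes continue in the same way.

Summing over $i$, we obtain
$$\frac1{24}=\frac58-\frac7{12}\le k'\sqrt{S/\kappa}.$$
Thus $m\le2\kappa\le1152(k')^2S$. ∎

COROLLARY 13. *For a polynomial family, the following statements are equivalent.*

(1) *For every polynomial $k$, $\operatorname{mem}_{k(n)}(\mathcal C_n)$ is polynomially bounded.*

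(2) *For every polynomial $k$, $\operatorname{pmem}_{k(n)}(\mathcal C_n)$ is polynomially bounded.*

(3) *For every polynomial $k$, $\operatorname{cam}_{k(n)}(\mathcal C_n)$ is polynomially bounded.*

*Proof.* Clearly, (1) implies (2). Since empty batches are allowed, $\operatorname{pmem}_k$ is non-decreasing in $k$. The other two implications now follow from Theorem 12, because $\log|\mathcal X|$ and $\log|\mathcal C_n|$ are polynomially bounded. ∎

## 4. CONCLUSIONS AND OPEN PROBLEMS

Lange and Zeugmann [16] found that feed-back and example memory extend iterative learning in incomparable ways. Within iterative learning over finite domains, by contrast, one design suffices. Keeping the examples that surprise a suitable committee is optimal up to a logarithmic factor in the number of mind changes (cf. Corollary 7).

The difficulty lies in choosing the committee. Every feasible polynomial family has an efficient iterative learner exactly if $\mathrm P=\mathrm{PSPACE}$ (cf. Theorem 11). For the hard family, identifying the target from the complete data is trivial. All the hardness comes from having to decide in advance what to keep. Theorem 10 thereby shows a further benefit of feed-back: unless $\mathrm P=\mathrm{PSPACE}$, it saves superpolynomial time on a class that is already iteratively learnable with few mind changes.

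Several questions remain open.

First, Theorem 12 loses a polynomial factor in the number of batches. It does not determine the memory needed when exponentially many examples arrive one at a time. Are deterministic and probabilistic memory polynomially related in that setting, too?

Second, for memory instead of mind changes we have proved only a hardness result (cf. Theorem 10, Assertion (4)). Does $\mathrm P=\mathrm{PSPACE}$ imply that polynomial memory, whenever achievable, is achievable with polynomial time per stage?

Finally, our characterization concerns iterative learners and finite domains. It would be valuable to find a corresponding parameter for feed-back learners, and an extension to indexable classes of infinite concepts.
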